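# A Midpoint Identity for the Learning Rates of Renewal Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of Neely's optimal learning rates for renewal-reward systems with an unknown task distribution. After $K$ tasks, a Robbins-Monro algorithm has optimality gap $O(1/\sqrt K)$ in general and $O(\log(K)/K)$ under strong concavity, and neither rate can be improved. We derive all four statements from one identity for the second difference of a convex function. Read in one direction, the identity removes the decisions from the analysis of the algorithm. Read in the other, it gives a two-point inequality that implies both converses, with no reduction to an estimation problem. The assumptions are unchanged and every explicit bound of the original theorems is matched or improved. Convergence with probability 1 follows in a few more lines.

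## I. Introduction

Consider a controller that serves tasks one after another. Task $k\in\{0,1,2,\ldots\}$ occupies *frame* $k$ and has a type $S[k]\in\mathbb R^m$. The types are independent and identically distributed (i.i.d.), and their distribution is unknown. Having seen $S[k]$, the controller picks a duration and a reward
$$(T[k],R[k])\in\mathcal D(S[k]),$$
where $\mathcal D(s)$ is a known set of options for type $s$. Let $\theta^*$ be the best long term reward per unit time. The *optimality gap* after $K$ frames is
$$\Delta[K]=\theta^*-\frac{\sum_{k=0}^{K-1}\mathbb E[R[k]]}{\sum_{k=0}^{K-1}\mathbb E[T[k]]}.$$

The main result of Neely [1] determines how fast this gap can vanish. One algorithm achieves $O(1/\sqrt K)$ on every system and $O(\log(K)/K)$ on strongly concave systems [1, Theorems 1 and 2]. Both rates have matching converses [1, Theorems 4 and 5]. This paper gives a single, self-contained proof of these results.

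### A. Prior work

The value $\theta^*$ is the root of a function $M(\theta)$ [2], as in Dinkelbach's method [3]. The algorithm of [1] tracks this root by a Robbins-Monro iteration [4]. The analysis in [1] has three separate parts.

- Achievability is proved by following the conditional mean of the decision vector. A theorem based on countable families of separating half-spaces locates this mean, which is then compared with a sequence of randomized policies.
- The logarithmic converse computes the achievable region of an example and converts decisions into estimators by a projection and an inverse map. It then invokes the Bernoulli estimation theorem of Hazan and Kale [5].
- The square root converse builds a different estimator and invokes an estimation lemma from [6].

Later work treats bandit feedback [7], age-optimal sampling [8], and adaptation with constraints [9]. The work [10] applies the same iteration to classification metrics. It obtains square root rates and states the drift inequality directly in terms of $M$, as we do in Lemma 3.

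The ingredients used here have precedents. The closest is the work of Yang and Yuan [11, Proposition 3.4], which bounds a local minimax risk in linear stochastic optimization above and below by second differences of a support function. Bounding decision loss through a reflected parameter is the idea behind the SPO+ loss [12]. Lemma 4 is a form of Le Cam's two-point method [13], with a separation between objectives as in [14], and its proof uses the differentiation step of the Cramér-Rao bound. The nested intervals in Theorem 2 are due to [5]. The recursion in Lemma 3 is standard [1], [15], and is summed with weights as in [16].

### B. Our contributions

The contribution is a proof in which the following steps replace the machinery above.

- The loss on each frame is bounded, on every sample path, by a quantity that does not involve the decision. Both achievable rates become bounds on one function of a real variable. Conditional means of decisions and comparison policies are not needed.
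- Both converses follow from one inequality, which is proved in full. No achievable region is computed, no estimator is constructed, and no estimation theorem is cited.
- The loss is nonnegative on every sample path. Probability 1 convergence therefore needs only the i.i.d. strong law, rather than a martingale law.

The proof also shows that the gap of the algorithm is $o(1/\sqrt K)$ on each fixed system.

## II. Examples

The converses concern two systems from [1]. In each, $S[k]\in\{0,1\}$, the probability $p=P[S[k]=1]\in[1/4,3/4]$ is unknown, and $T[k]\le 2$.

### A. A curve of choices
$$\mathcal D(0)=\{(1,1)\},\qquad \mathcal D(1)=\{(x,\,2-(2-x)^2):x\in[1,2]\}.\tag{1}$$

### B. Two choices
$$\mathcal D(0)=\{(1,3)\},\qquad \mathcal D(1)=\{(1,1),(2,3)\}.\tag{2}$$

## III. Formulation

### A. Structural assumptions

The assumptions are those of [1]. Write $S$ for a generic task type. Each $\mathcal D(s)$ is a nonempty compact subset of $(0,\infty)\times\mathbb R$. There are nonnegative functions $L,V$ with $\mathbb E[L(S)]>0$ and $\mathbb E[V(S)]<\infty$ such that
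$$t\ge L(s),\qquad t^2+r^2\le V(s)\qquad\forall (t,r)\in\mathcal D(s).$$
The bound $V$ makes all expectations below finite.

Let $H[k]=(S[0],\ldots,S[k-1])$, and let $U$ be a uniform random variable, independent of the types, that supplies all randomization. An *algorithm* is a sequence of Borel functions $f_k$, with $f_k(\cdot,\cdot,s)\in\mathcal D(s)$, that sets
$$(T[k],R[k])=f_k(U,H[k],S[k]).$$

### B. Optimization goal

Let $\mathcal A$ be the set of vectors $\mathbb E[(T[0],R[0])]$ that algorithms can produce. Let $T_{min}>0$ and $C_1$ be constants for which $\mathbb E[T[0]]\ge T_{min}$ and $\mathbb E[T[0]^2]\le C_1$ under every algorithm. The closure $\overline{\mathcal A}$ is compact, and its points $(t,r)$ satisfy $T_{min}\le t\le\sqrt{C_1}$. Put $w=\sqrt{C_1}-T_{min}$. The optimal ratio is
$$\theta^*=\max_{(t,r)\in\overline{\mathcal A}}\ r/t.$$
Let $(t^*,r^*)$ denote a maximizer. The system is *strongly concave* with parameter $c>0$ if, for such a maximizer,
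$$r\le\theta^*t-\frac c2(t-t^*)^2\qquad\forall(t,r)\in\overline{\mathcal A}.\tag{3}$$

### C. Characterizing optimality

For $\theta\in\mathbb R$ define
$$h(\theta,s)=\max_{(t,r)\in\mathcal D(s)}\{r-\theta t\},\qquad M(\theta)=\max_{(t,r)\in\overline{\mathcal A}}\{r-\theta t\}.$$
We use the usual convention that, for each $\theta$, the first maximum is attained by a Borel function of $s$. (The Appendix shows that the convention can be dropped.) No decision has a larger value of $r-\theta t$ than this maximizer, so
$$\mathbb E[h(\theta,S)]=M(\theta).\tag{4}$$
The function $M$ is a maximum of affine functions with slopes $-t$. Together with the definition of $\theta^*$, this gives:
$$M(\theta^*)=0,\ \text{ and every chord of $M$ has slope in }[-T_{min}-w,\,-T_{min}].\tag{5}$$

Define the *loss* of a decision $d=(t,r)\in\mathcal D(s)$ at $\theta$ by
$$\ell_\theta(s,d)=h(\theta,s)-(r-\theta t)\ \ge 0.$$
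Let $\ell[k]=h(\theta^*,S[k])-(R[k]-\theta^*T[k])$ be the loss at $\theta^*$ on frame $k$. Its first term has mean zero, so every algorithm satisfies
$$\Delta[K]=\frac{\sum_{k=0}^{K-1}\mathbb E[\ell[k]]}{\sum_{k=0}^{K-1}\mathbb E[T[k]]}\ \ge 0.\tag{6}$$

### D. The midpoint identity

For real numbers $\alpha,\beta$ with midpoint $\mu=(\alpha+\beta)/2$, define the second difference
$$J_s(\alpha,\beta)=h(\alpha,s)+h(\beta,s)-2h(\mu,s).$$

**Lemma 1.** Every $d\in\mathcal D(s)$ satisfies
$$\ell_\alpha(s,d)+\ell_\beta(s,d)=J_s(\alpha,\beta)+2\ell_\mu(s,d).$$
In particular:

a) If $d$ maximizes $r-\mu t$, then $0\le\ell_\alpha(s,d)\le J_s(\alpha,\beta)$.

b) For every $d$, we have $\ell_\alpha(s,d)+\ell_\beta(s,d)\ge J_s(\alpha,\beta)$.

*Proof:* The identity holds because $(r-\alpha t)+(r-\beta t)=2(r-\mu t)$. Parts (a) and (b) follow because losses are nonnegative, and $\ell_\mu(s,d)=0$ in part (a). ∎

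Part (a) gives achievability and part (b) gives the converses.

## IV. The Iterative Algorithm

The algorithm of [1] is given an interval $[\theta_{min},\theta_{max}]$ that contains $\theta^*$, and starts from a deterministic $\theta[0]$ in this interval. On frame $k$ it chooses $(T[k],R[k])\in\mathcal D(S[k])$ to maximize $R[k]-\theta[k]T[k]$. Call the maximum $Y[k]=h(\theta[k],S[k])$. The update is
$$\theta[k+1]=\big[\theta[k]+\eta[k]Y[k]\big]_{\theta_{min}}^{\theta_{max}},\qquad\eta[k]=\frac1{(k+2)T_{min}},\tag{7}$$
where the brackets denote projection onto the interval. Note that $\theta[k]$ is independent of $S[k]$.

As in [1], let $b$ be a constant with $\frac12\mathbb E[Y[k]^2]\le b$ for all $k$. Define
$$e[k]=\theta[k]-\theta^*,\qquad\sigma=\sqrt{2b}/T_{min}.$$

### A. Analysis of the decision

**Lemma 2.** Define $\Psi(x)=M(\theta^*+2x)-2M(\theta^*+x)$. Under algorithm (7),
$$\mathbb E[\ell[k]]\le\mathbb E[\Psi(e[k])]\qquad\forall k\ge 0.$$
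Moreover $\Psi(x)\le w|x|$ for all $x$. If (3) holds, then $\Psi(x)\le 2x^2/c$ for all $x$.

*Proof:* The value $\theta[k]$ is the midpoint of $\theta^*$ and $\theta^*+2e[k]$. Lemma 1(a) gives
$$\ell[k]\le h(\theta^*,S[k])+h(\theta^*+2e[k],S[k])-2h(\theta^*+e[k],S[k]).$$
Since $e[k]$ is independent of $S[k]$, the right side has mean $\mathbb E[\Psi(e[k])]$ by (4).

Because $M(\theta^*)=0$, the value $\Psi(x)$ is $x$ times the difference of two chord slopes of $M$. Hence $\Psi(x)\le w|x|$ by (5).

The point $(t^*,r^*)$ shows that $M(\theta^*+x)\ge-xt^*$. Under (3) this yields
$$\Psi(x)\le\max_{t\in\mathbb R}\Big\{-\frac c2(t-t^*)^2-2xt\Big\}+2xt^*=\frac{2x^2}{c}.\qquad∎$$

### B. Analysis of the update rule

**Lemma 3.** Under algorithm (7), $\mathbb E[e[k]^2]\le\sigma^2/(k+1)$ for all $k\ge1$.

*Proof:* Projection does not increase the distance to $\theta^*$, so
$$e[k+1]^2\le e[k]^2+2\eta[k]e[k]Y[k]+\eta[k]^2Y[k]^2.\tag{8}$$
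Put $z_k=\mathbb E[e[k]^2]$. Independence, (4) and (5) give
$$\mathbb E[e[k]Y[k]]=\mathbb E[e[k]M(\theta^*+e[k])]\le-T_{min}z_k.$$
Therefore $z_{k+1}\le\frac{k}{k+2}z_k+\frac{\sigma^2}{(k+2)^2}$, and so
$$(k+1)(k+2)z_{k+1}\le k(k+1)z_k+\sigma^2.$$
Summing from frame $0$ gives $k(k+1)z_k\le k\sigma^2$. ∎

### C. Online performance theorem

**Theorem 1.** Under algorithm (7), for every integer $K\ge1$,
$$0\le\Delta[K]\le\frac{w}{KT_{min}}\Big[\,|\theta[0]-\theta^*|+\sigma\big(2\sqrt K-2\big)\Big].\tag{9}$$
If the system is strongly concave with parameter $c$, then also
$$\Delta[K]\le\frac{2(\theta[0]-\theta^*)^2+2\sigma^2\log K}{KcT_{min}}.\tag{10}$$

*Proof:* The denominator in (6) is at least $KT_{min}$. By Lemma 2, $\mathbb E[\ell[k]]$ is at most $w\sqrt{\mathbb E[e[k]^2]}$ in general, and at most $2\mathbb E[e[k]^2]/c$ under (3). Apply Lemma 3 to the terms with $k\ge1$, and use
$$\sum_{j=2}^K\frac1{\sqrt j}\le2\sqrt K-2,\qquad\sum_{j=2}^K\frac1j\le\log K.\qquad∎$$

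### D. Discussion

Theorems 1 and 2 of [1] are (9) and (10), for $K\ge2$, with $w$, $2\sqrt K-2$ and $\log K$ replaced by the larger quantities $\sqrt{2C_1}$, $2\sqrt{K-1}-1$ and $1+\log(K-1)$.

Lemma 2 says more about a fixed system. The convex function $M$ has one-sided derivatives at $\theta^*$, so $\Psi(x)=o(|x|)$ as $x\to0$. Given $\rho>0$, choose $a>0$ so that $\Psi(x)\le\rho|x|$ whenever $|x|\le a$. Then $\Psi(x)\le\rho|x|+wx^2/a$ for all $x$, and the proof of Theorem 1 gives
$$\Delta[K]\le\frac{2\rho\sigma}{T_{min}\sqrt K}+O\Big(\frac{\log K}{K}\Big).$$
Hence $\Delta[K]=o(1/\sqrt K)$. If $M$ has finitely many affine pieces, as in system (2), we can take $\rho=0$. Thus the hard distribution in a square root converse must depend on the horizon, as it does in [1] and below.

## V. Matching Converses

Fix any algorithm for system (1) or system (2). The same functions $f_k$ are used for every $p$. Write $\mathbb E_p$, $M_p$, $\theta_p$ and $\Delta_p$ for the expectation, the function $M$, the optimal ratio and the gap under parameter $p$. Put $g_k(p)=\mathbb E_p[\ell[k]]\ge0$. Since $T[k]\le2$, equation (6) gives
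$$\Delta_p[K]\ge\frac1{2K}\sum_{k=0}^{K-1}g_k(p).\tag{11}$$

### A. A two-point inequality

**Lemma 4.** If $p,q\in[1/4,3/4]$ and $k(p-q)^2\le3/16$, then
$$g_k(p)+g_k(q)\ge\tfrac18J_1(\theta_p,\theta_q).$$

*Proof:* Put $\gamma=J_1(\theta_p,\theta_q)$. Let $d=f_k(U,H[k],1)$ be the decision that would be made for a task of type 1, and define
$$F=\min\{\ell_{\theta_p}(1,d),\gamma\}\in[0,\gamma],\qquad\varphi(v)=\mathbb E_v[F].$$
Let $N$ be the number of ones in $H[k]$. Under parameter $v$, a history has probability $v^N(1-v)^{k-N}$. For $v\in[1/4,3/4]$ we have
$$|\varphi'(v)|\overset{(a)}=\frac{\big|\mathbb E_v[(F-\gamma/2)(N-kv)]\big|}{v(1-v)}\overset{(b)}\le\frac\gamma2\sqrt{\frac{k}{v(1-v)}}\le\frac\gamma2\sqrt{\frac{16k}3},$$
where (a) differentiates the finite sum over histories and uses $\mathbb E_v[N-kv]=0$; (b) uses the Cauchy-Schwarz inequality and $\mathrm{Var}_v(N)=kv(1-v)$. Hence $|\varphi(p)-\varphi(q)|\le\gamma/2$.

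We have $\ell_{\theta_p}(1,d)\ge F$, and Lemma 1(b) gives $\ell_{\theta_q}(1,d)\ge\gamma-F$. The event $S[k]=1$ is independent of $d$ and has probability at least $1/4$. Therefore
$$g_k(p)+g_k(q)\ge\tfrac14\big(\varphi(p)+\gamma-\varphi(q)\big)\ge\gamma/8.\qquad∎$$

### B. The converse for strongly concave structure

Consider system (1). For $\theta\in[0,2]$ and $d=(x,2-(2-x)^2)$, completing the square gives
$$h(\theta,1)=2-2\theta+\theta^2/4,\qquad\ell_\theta(1,d)=(x-2+\theta/2)^2.\tag{12}$$
Thus $M_p(\theta)=1-\theta+p(1-\theta/2)^2$ on $[0,2]$. This is positive at $\theta=1$ and, since $p\le3/4$, negative at $\theta=8/7$. So $\theta_p$ lies in $[1,8/7]$ and solves
$$p=\frac{4(\theta-1)}{(2-\theta)^2}.$$
On this interval the right side has derivative $4\theta/(2-\theta)^3\in(0,8)$. Hence $|\theta_p-\theta_q|\ge|p-q|/8$. By (12), $J_1(\theta_p,\theta_q)=(\theta_p-\theta_q)^2/8$, so Lemma 4 yields
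$$g_k(p)+g_k(q)\ge2^{-12}(p-q)^2\quad\text{whenever }k(p-q)^2\le3/16.\tag{13}$$

This system is strongly concave. Indeed, let $(T^*,R^*)$ maximize $r-\theta^*t$ over $\mathcal D(S[0])$. Its mean $(t^*,r^*)$ is optimal because $M(\theta^*)=0$. By (12), any decision with mean $(t,r)$ satisfies
$$\theta^*t-r=\mathbb E[\ell[0]]=\mathbb E[(T[0]-T^*)^2]\ge(t-t^*)^2.$$
Passing to the closure gives (3) with $c=2$.

**Theorem 2.** For every algorithm on system (1), there is a single $q\in[1/3,2/3]$ such that
$$\Delta_q[K]\ge10^{-7}\,\frac{\log K}{K}\qquad\forall K\ge1.$$

*Proof:* Divide the frames into blocks $B_0=\{0\}$ and $B_j=\{9^{j-1},\ldots,9^j-1\}$ for $j\ge1$. Put $G_j(p)=\sum_{k\in B_j}g_k(p)$ and $\kappa=10^{-6}$. We construct closed intervals $I_0\supset I_1\supset\cdots$ such that $I_j$ has length $3^{-j-1}$ and $G_j\ge\kappa$ throughout $I_{j+1}$.

Start with $I_0=[1/3,2/3]$. Given $I_j$, take any $p$ in its closed left third and any $q$ in its closed right third. Then $3^{-j-2}\le q-p\le3^{-j-1}$, so (13) applies to every $k\in B_j$. Since $|B_j|\ge8\cdot9^{j-1}$,
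$$G_j(p)+G_j(q)\ge8\cdot9^{j-1}\cdot2^{-12}\cdot9^{-j-2}=2^{-9}9^{-3}>2\kappa.$$
If $G_j\ge\kappa$ on the whole left third, let that third be $I_{j+1}$. Otherwise some $p$ there has $G_j(p)<\kappa$. Then $G_j>\kappa$ on the whole right third, and we let that third be $I_{j+1}$.

Let $q$ be the point common to all the intervals. The first $K$ frames contain $\lfloor\log_9K\rfloor+1$ complete blocks, each with $G_j(q)\ge\kappa$. By (11), $\Delta_q[K]\ge\kappa\log(K)/(2K\log9)$, and $2\log 9<10$. ∎

This is [1, Theorem 4] with an explicit constant.

### C. The square root converse

**Theorem 3.** Fix $\epsilon\in(0,1/4]$ and an integer $K$ with $1\le K\le1+3/(64\epsilon^2)$. Every algorithm on system (2) satisfies
$$\max\big\{\Delta_{1/2-\epsilon}[K],\ \Delta_{1/2+\epsilon}[K]\big\}\ge\epsilon/32.$$

*Proof:* With $x^+=\max\{x,0\}$, we have
$$h(\theta,1)=1-\theta+(2-\theta)^+,\qquad M_p(\theta)=3-2p-\theta+p(2-\theta)^+.$$
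For $p=1/2-\epsilon$ and $q=1/2+\epsilon$, the roots are $\theta_p=2+x$ and $\theta_q=2-y$, where $x=2\epsilon$ and $y=4\epsilon/(3+2\epsilon)$. Therefore
$$J_1(\theta_p,\theta_q)=y-(y-x)^+=\min\{x,y\}\ge\epsilon.$$
Every $k\le K-1$ satisfies $k(p-q)^2\le3/16$, so Lemma 4 gives $g_k(p)+g_k(q)\ge\epsilon/8$. By (11), $\Delta_p[K]+\Delta_q[K]\ge\epsilon/16$. ∎

Taking $\epsilon=1/(5\sqrt K)$ gives a worst case gap of at least $1/(160\sqrt K)$ for every $K\ge1$. Taking $\epsilon=64\delta$, with $0<\delta\le1/256$, gives a gap of at least $2\delta$ whenever $K-1\le3/(2^{18}\delta^2)$. This contains [1, Theorem 5], which gives a gap of at least $\delta$ for $K-1\le3/(2^{19}\delta^2)$.

## VI. Probability 1 Convergence

The sample path limits in [1, Theorems 6–8] follow from the same lemmas. We use the i.i.d. strong law and Kronecker's lemma, which states that $\frac1K\sum_{k<K}a_k\to0$ whenever $\sum_k a_k/(k+1)$ converges.

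**Theorem 4.** Let $Q[K]=\sum_{k<K}R[k]\big/\sum_{k<K}T[k]$. Under any algorithm, $\limsup_K Q[K]\le\theta^*$ with probability 1. Under algorithm (7), $Q[K]\to\theta^*$ and $\theta[K]\to\theta^*$ with probability 1.

*Proof:* The definition of $\ell[k]$ gives
$$Q[K]-\theta^*=\frac{\frac1K\sum_{k<K}h(\theta^*,S[k])-\frac1K\sum_{k<K}\ell[k]}{\frac1K\sum_{k<K}T[k]}.$$
By the strong law, with probability 1 the first average tends to $0$ and the denominator has lower limit at least $\mathbb E[L(S)]>0$. Since $\ell[k]\ge0$, the first claim follows.

Under (7), Lemmas 2 and 3 give $\mathbb E[\ell[k]]=O(k^{-1/2})$. The nonnegative series $\sum_k\ell[k]/(k+1)$ has finite mean, so it converges with probability 1. Kronecker's lemma then gives $Q[K]\to\theta^*$.

Finally, put $Z[k]=2\eta[k]\,|e[k]Y[k]|+\eta[k]^2Y[k]^2$. Lemma 3 and the Cauchy-Schwarz inequality give $\mathbb E[Z[k]]=O(k^{-3/2})$. By (8),
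$$\mathbb E\Big[\sup_{n\ge k}e[n]^2\Big]\le\mathbb E[e[k]^2]+\sum_{n\ge k}\mathbb E[Z[n]]\to0.$$
The supremum is nonincreasing in $k$, so it tends to $0$ with probability 1. ∎

## VII. Conclusion

The learning rates of [1] are governed by second differences of the function $h$. Such a difference bounds the loss of the iterative algorithm from above. It also bounds from below the total loss of any decision under two competing distributions. With parameter errors of order $1/\sqrt k$, a corner costs order $1/\sqrt k$ on frame $k$ and a parabola costs order $1/k$. Averaging over frames gives the two rates and their converses.

## Appendix

This appendix removes the Borel convention of Section III-C. It is not needed for the converses, where there are only two types.

Call a Borel map $d$ with $d(s)\in\mathcal D(s)$ a *rule*, and put $v_d(\theta,s)=r-\theta t$ for $(t,r)=d(s)$. Fixing the first two arguments of any $f_k$ gives a rule. Fubini's theorem therefore gives $M(\theta)=\sup_d\mathbb E[v_d(\theta,S)]$.

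Choose rules $d_1,d_2,\ldots$ whose means $\mathbb E[d_i(S)]$ are dense among the means of all rules, and put $\tilde h=\sup_iv_{d_i}\le h$. This function is Borel, is continuous in $\theta$, and satisfies $\mathbb E[\tilde h(\theta,S)]\ge M(\theta)$. For fixed $\theta$ and any rule $d$, selecting the best of $d,d_1,\ldots,d_n$ is again a rule. Monotone convergence gives
$$\mathbb E\big[\max\{v_d(\theta,S),\tilde h(\theta,S)\}\big]\le M(\theta).$$
Hence $\tilde h$ satisfies (4). Also, with probability 1, $v_d(\theta,S)\le\tilde h(\theta,S)$ for all rational $\theta$, and so for all real $\theta$.

Fixing $(U,H[k])$ and applying Fubini's theorem shows that, with probability 1, $R[k]-\theta T[k]\le\tilde h(\theta,S[k])$ for all $\theta$. Under (7), equality holds at $\theta=\theta[k]$ because $\tilde h\le h$. These facts and (4) are the only properties of $h$ used in (6) and in Sections IV and VI, so those proofs hold with $\tilde h$ in place of $h$.
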